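# BETA-STACY PROCESSES AND CONJUGACY UNDER GENERAL CENSORING PATTERNS

Claude

*Autonomous unpublished manuscript*

The conjugacy of the beta-Stacy process under right censoring is extended to other censoring patterns. For any prior mean on a standard Borel space and any nested family of sets of positive mean probability, a nested beta-Stacy process is conjugate and has product-limit Bayes estimates. For any pattern on finitely many cells that includes exact and right censored observations, the beta-Stacy estimates satisfy an explicit linear recursion. Its order is the number of bounded regions of a hyperplane arrangement, whatever the sample size. No prior on the open simplex has smaller order, even with algebraic coefficients, unless it is concentrated on an algebraic hypersurface. The order is one exactly when the pattern is nested.

*AMS 2020 subject classifications.* Primary 62C10; secondary 60G57, 62N01.

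*Key words and phrases.* Bayesian nonparametrics, beta-Stacy process, conjugacy, hyperplane arrangement, interval censoring, nested censoring.

## 1. Introduction.

Let $\Theta_1,\Theta_2,\dots$ be independent and identically distributed (iid) from an unknown distribution $F$. An observation is *censored to* a set $A$ if we learn only that $\Theta_i\in A$. Censoring is assumed noninformative, so the likelihood is $F(A)$. Walker and Muliere [(1997), Theorems 1 and 4] proved that, when the sets are half-lines, a beta-Stacy prior yields a beta-Stacy posterior whose mean has product-limit form. This paper asks what replaces their theorem when other sets can occur. Two sets *cross* if they intersect and neither contains the other. A family is *nested* if no two members cross.

Earlier work on right censoring includes neutral to the right processes [Doksum (1974), Ferguson and Phadia (1979)] and the beta process [Hjort (1990)]. There are extensions to counting processes [Kim (1999)], marked times [James (2006)], and competing risks and semi-Markov models [Arfè, Peluso and Muliere (2019, 2021)].

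For other patterns, Doss (1994) simulates the Dirichlet posterior, and Zhou (2004) writes its mean using sums whose length grows with the sample. The work closest to ours is Dickey, Jiang and Kadane (1987). On a finite space they express posterior moments through hypergeometric functions and obtain closed forms for nested patterns; see also Ng, Tang, Tian and Tan (2009).

We prove three results.

1. For an arbitrary pattern on $m$ cells, Theorem 1 updates the Bayes estimates by one explicit linear system per observation. The system is nonsingular for beta-Stacy priors with nonincreasing precision, and for almost all others. Its order is a number $\chi$ determined by the pattern.
2. The continuous time theorem of Walker and Muliere holds, with the same updating formula, for censored event histories (Theorem 2). It also holds for every nested family of sets of positive mean probability (Corollary 1).
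3. Every nondegenerate prior on $m$ cells has order at least $\chi$ (Theorem 3). With exact observations allowed, $\chi$ is $1$ for right censoring, $2^{m-2}$ for double censoring and $(m-1)!$ for interval censoring.

The third result needs no independence, density or smoothness assumption on the prior. It concerns linear recursions, and no claim is made about the size of nonlinear ones.

For the integrals arising from Dirichlet priors, recursions of order $\chi$ are known to exist [Aomoto (1975), Loeser and Sabbah (1991)]. Their link with the likelihood equations is developed by Matsubara-Heo and Telen (2023). What we add is the explicit update with its nonsingularity, and a lower bound that covers arbitrary nondegenerate priors and algebraic coefficients. For maximum likelihood, rational estimators are studied by Huh (2014) and Duarte, Marigliano and Sturmfels (2021).

Section 2 defines the nested process. Sections 3 and 4 give the posterior distributions in discrete and continuous time, and Section 5 proves the lower bound.

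## 2. Definition of the process.

Write $\mathscr B(a,b)$ for the beta distribution, with $\mathscr B(a,0)=\delta_1$ for $a>0$. Let $H$ be a $\sigma$-finite measure on $[0,\infty)$ with $H\{t\}\le1$ and continuous part $H_c$. Its product integral over $I$ is $\prod_I(1-dH)=e^{-H_c(I)}\prod_{t\in I}(1-H\{t\})$. Call $H$ a *hazard measure* if

$$G(dt)=\prod_{[0,t)}(1-dH)\,H(dt)$$

is a probability measure. Every $G$ arises in this way, from $H(dt)=G(dt)/G[t,\infty)$ [Gill and Johansen (1990)].

DEFINITION 1. Let $H$ be a hazard measure and $\kappa\ge0$ a finite Borel function. At the atoms of $H$ take independent variables

$$V_t\sim\mathscr B\big(\kappa(t)H\{t\},\,\kappa(t)(1-H\{t\})\big),$$

read as Bernoulli with mean $H\{t\}$ if $\kappa(t)=0$. Let the remaining pairs $(t,V_t)$ with $V_t>0$ form an independent Poisson process with intensity $H_c(dt)\,v^{-1}\mathscr B(dv;1,\kappa(t))$. We write $F\sim\mathscr S(H,\kappa)$ if

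$$F=\sum_tV_t\prod_{s<t}(1-V_s)\,\delta_t .$$

This sum has mass at most one, and the Mecke formula [Last and Penrose (2018)] gives $EF=G$. Hence, almost surely, no mass is lost: $F$ is a probability measure, and $F(J)=\prod_{s\notin J}(1-V_s)$ for a half-line $J=(t,\infty)$ or $[t,\infty)$.

REMARK 1. The beta-Stacy process with precision $c(\cdot)$ and mean $G$ is the case $\kappa(t)=c(t)G[t,\infty)$. At an atom of $G$ its second beta parameter is read as $c(t)G(t,\infty)$, the convention under which $EF=G$. Constant $c$ gives the Dirichlet process [Hjort (1990), Walker and Muliere (1997)].

Now let an observation be a sequence $\Theta=(\Theta^1,\Theta^2,\dots)$ in $\mathscr X=[0,\infty)^{\mathbb N}$. A *history* $h$ is a finite, possibly empty, sequence of coordinates.

DEFINITION 2. Let the parameters $(H_h,\kappa_h)$ depend measurably on $h$. Draw $F_\varnothing\sim\mathscr S(H_\varnothing,\kappa_\varnothing)$. Recursively, for each atom $t$ of $F_h$, draw $F_{(h,t)}\sim\mathscr S(H_{(h,t)},\kappa_{(h,t)})$, these draws being conditionally independent. The distribution $F$ on $\mathscr X$ under which the coordinate following $h$ has law $F_h$ is a *nested beta-Stacy process*.

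Only countably many draws are made. The mean of $F$ has conditional laws $G_h$, so it can be any distribution on $\mathscr X$.

REMARK 2. One nondegenerate coordinate gives the beta-Stacy process, and binary coordinates give Pólya trees [Lavine (1992)]. Alternating event times and states gives a prior for event histories with no Markov assumption. The idea of placing independent priors on conditional laws is taken from Ghosh, Hjort, Messan and Ramamoorthi (2006) and Wade, Mongelluzzo and Petrone (2011). Walker and Muliere close their paper by suggesting a similar iteration of urns.

### 2.1. Prior specifications.

Call a subset of $\mathscr X$ *basic* if it consists of the sequences that begin with a given history and have their next coordinate in a given half-line. Any nested family, countable or not, can be reduced to basic sets.

LEMMA 1. *Let $G$ be a probability measure on a standard Borel space $X$, and let $\mathscr A$ be a nested family of Borel sets with $G(A)>0$. There is a Borel map $\iota:X\to\mathscr X$ such that each $A\in\mathscr A$ agrees $G$-a.e. with the preimage of a basic set.*

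PROOF. At each stage we have a set $C$ and a subfamily of $\mathscr A$ whose members lie a.e. in $C$. We start with $X$ and $\mathscr A$. Call a member *heavy* if $G(A)>G(C)/2$, and *light* otherwise.

Any two heavy members intersect, so they form a chain. For heavy $A$ put $t_A=1-G(A)/G(C)$. Let $T$ be the essential supremum of the functions $t_A1_A$, realized by a countable subfamily; put $T=0$ if there are none. We claim that $A=C\cap\{T\ge t_A\}$ a.e. This is clear if $t_A=0$, and $T\ge t_A$ a.e. on $A$ in every case. For $0<\varepsilon<t_A$, the set $\{T\ge t_A\}$ is covered by a countable chain of heavy sets $A'$ with $t_{A'}>t_A-\varepsilon$. Their union exceeds $A$ by measure at most $\varepsilon G(C)$, which proves the claim.

Call two light members equivalent if some light member contains both. Nestedness makes this an equivalence relation. Each class is directed, and members of different classes are disjoint, so there are countably many classes. The essential union $C_i$ of the $i$th class can be taken to be an increasing countable union of members, intersected with $C$. Thus $G(C_i)\le G(C)/2$. Each heavy set contains or misses each light set, so $T$ is constant on $C_i$.

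For $x\in C$ let the next two coordinates of $\iota(x)$ be $T(x)$ and the index $i\ge1$ with $x\in C_i$. If there is no such index, use $0$ there and in all later coordinates. Repeat within each $C_i$, using its class. Each $C_i$ is then the set of points whose code begins with a particular history. Since the measures are at least halved at each stage, every $A$ eventually becomes heavy. □

To center a prior on $G$, take a nested beta-Stacy process $F'$ with mean $G\circ\iota^{-1}$ and any weights $\kappa_h$, and put

$$F=\int G(\,\cdot\mid\iota=y)\,F'(dy).\tag{1}$$

Then $EF=G$. If $\mathscr A$ generates the Borel sets up to null sets, the conditional laws in (1) are point masses.

## 3. Discrete time process.

In this section there are $m\ge2$ cells and the censoring sets may cross. A *pattern* is a family $\mathscr A$ of nonempty proper subsets of $\{1,\dots,m\}$ that contains the singletons. Singletons represent exact observations.

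### 3.1. The construction.

Let $\mathbb A=\{x\in\mathbb R^m:\sum x_j=1\}$, let $\Delta\subset\mathbb A$ be the open simplex and write $x(A)=\sum_{j\in A}x_j$. The hyperplanes $x(A)=0$, $A\in\mathscr A$, cut $\mathbb A$ into open regions. Let $\chi=\chi(\mathscr A)$ be the number of bounded regions. One of them is $\Delta$.

DEFINITION 3 [Dickey, Jiang and Kadane (1987)]. For $\lambda\in\mathbb R^{\mathscr A}$, let $\Pi_\lambda$ be the distribution on $\Delta$ with density proportional to

$$\frac1{p_1\cdots p_m}\prod_{A\in\mathscr A}p(A)^{\lambda_A},$$

whenever this is integrable. Its expectation is denoted by $E_\lambda$.

If $\mathscr A$ contains the tails $\{k,\dots,m\}$, the discrete beta-Stacy process with parameters $\{\alpha_k,\beta_k:k<m\}$ is the case

$$\lambda_{\{k\}}=\alpha_k\ \ (k<m),\qquad\lambda_{\{m\}}=\beta_{m-1},\qquad\lambda_{\{k,\dots,m\}}=\beta_{k-1}-\alpha_k-\beta_k\ \ (1<k<m),\tag{2}$$

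with all other $\lambda_A=0$. An observation censored to $A$ adds the unit vector $e_A$ to $\lambda$. The difficulty lies in updating the Bayes estimates $\hat p_j=E_\lambda p_j$.

For a tuple $B=(A_1,\dots,A_{m-1})$ of members of $\mathscr A$ put

$$[B]=\det(\mathbf 1,1_{A_1},\dots,1_{A_{m-1}}),\qquad g_B(p)=[B]\,\frac{p_1\cdots p_m}{p(A_1)\cdots p(A_{m-1})}.$$

Call $B$ a *basis* if $[B]\ne0$. The functions $u_i=x(A_i)$ are then affine coordinates on $\mathbb A$, and we denote their origin by $w_B$. Let $B(i,C)$ be $B$ with $A_i$ replaced by $C$.

LEMMA 2. *Each $g_B$ is bounded on $\Delta$. For every basis $B$, every affine function $\ell$ and every $i$,*

$$E_\lambda\Big(g_B\,u_i\frac{\partial\ell}{\partial u_i}\Big)+\sum_{C\in\mathscr A}\lambda_C\,E_\lambda\big(\ell\,g_{B(i,C)}\big)=0.\tag{3}$$

PROOF. If $[B]\ne0$, some term of the determinant is nonzero, so there are distinct $j_i\in A_i$. Since $p(A_i)\ge p_{j_i}$, we get $|g_B|\le|[B]|$.

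Put $D=u_i\,\partial/\partial u_i$. Cramer's rule gives $\partial p(C)/\partial u_i=[B(i,C)]/[B]$, and therefore

$$g_B\,D\log p(C)=g_{B(i,C)}.\tag{4}$$

If $f$ is smooth with compact support in $\Delta$, then

$$\int g_B\,Df\,\frac{dp}{p_1\cdots p_m}=[B]\int\frac{\partial f}{\partial u_i}\prod_{l\ne i}u_l^{-1}\,dp=0.$$

Take $f=\ell\prod_Cp(C)^{\lambda_C}\prod_j\psi(\varepsilon\log p_j)$, where $\psi$ is smooth, compactly supported and equal to $1$ near $0$. By (4) applied to singletons, the terms in which $D$ falls on $\psi$ integrate to $O(\varepsilon)$. Letting $\varepsilon\to0$ in the other terms gives (3), by (4) and dominated convergence. □

### 3.2. Posterior distributions.

Define the vector $Y(\lambda)$ by $Y_B(\lambda)=E_\lambda g_B$. If $B$ lists the singletons other than $\{j\}$, then $g_B=\pm p_j$. The Bayes estimates are thus, up to sign, coordinates of $Y(\lambda)$.

We work with vectors $(Y_B)$ that are alternating in $B$ and vanish unless $B$ is a basis. On these define two operators by putting, for each basis $B$,

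$$(W_AY)_B=w_B(A)\,Y_B,\qquad(L_\lambda Y)_B=\sum_{i=1}^{m-1}\sum_{C\in\mathscr A}\lambda_C\,Y_{B(i,C)}.$$

The second is a weighted form of the matroid Laplacian of Kook, Reiner and Stanton (2000). Let $\mathscr Y_\lambda$ be the subspace of vectors that obey every constant linear relation among the functions $g_B$, together with

$$\sum_C\lambda_C\,Y_{(C,J)}=0\quad\text{for every }(m-2)\text{-tuple }J.\tag{5}$$

THEOREM 1. *Let $\mathscr A$ be any pattern and let the prior be $\Pi_\lambda$.*

(i) *After an observation censored to $A\in\mathscr A$ the posterior is $\Pi_{\lambda+e_A}$, and*

$$(I+L_\lambda)\,Y(\lambda+e_A)=\frac{W_A\,Y(\lambda)}{E_\lambda\,p(A)}.\tag{6}$$

(ii) *If all $\lambda_C\ge0$, then $\det(I+L_\lambda)\ge1$.*

(iii) *$Y(\lambda)\in\mathscr Y_\lambda$. This space has dimension $\chi$ when all $\lambda_C>0$, and for all $\lambda$ outside a proper algebraic set.*

PROOF. Since $\sum_iu_i\,\partial\ell/\partial u_i=\ell-\ell(w_B)$, summing (3) over $i$ gives

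$$E_\lambda(\ell g_B)+\sum_{i,C}\lambda_CE_\lambda(\ell g_{B(i,C)})=\ell(w_B)\,E_\lambda g_B.$$

The choice $\ell(p)=p(A)$ proves (i).

For (ii), first let all $\lambda_C>0$. Write $\lambda^B$ for the product of the weights in a tuple, and put $\langle Y,Y'\rangle=\sum_B\lambda^BY_BY'_B$. By alternation,

$$\langle L_\lambda Y,Y'\rangle=(m-1)\sum_J\lambda^J\Big(\sum_C\lambda_CY_{(C,J)}\Big)\Big(\sum_C\lambda_CY'_{(C,J)}\Big).$$

So $L_\lambda$ is self-adjoint and nonnegative, and $\det(I+L_\lambda)\ge1$. Zero weights follow by continuity.

For (iii), taking $\ell=1$ in (3) gives (5) whenever $J$ extends to a basis. Otherwise every term of (5) is zero. Hence $Y(\lambda)\in\mathscr Y_\lambda$.

Let $\mathscr O^k$ be the span of the forms $d\log x(A_1)\wedge\dots\wedge d\log x(A_k)$ on $\mathbb A$, and let $\omega=\sum_C\lambda_C\,d\log x(C)$. Up to a fixed sign, the form indexed by $B$ is $g_B\,dx/(x_1\cdots x_m)$. Thus $\mathscr Y_\lambda$ is dual to $\mathscr O^{m-1}/(\omega\wedge\mathscr O^{m-2})$.

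We use the following known result [Yuzvinsky (1995), Orlik and Terao (2001), with the count of regions in Zaslavsky (1975)]. Give the hyperplane at infinity the weight $-\sum_C\lambda_C$. Suppose that, for each nonempty intersection of the projective hyperplanes, the weights of those containing it have nonzero sum. Then the dimension of the quotient is the number of bounded regions.

For positive $\lambda$, the sum is positive if the intersection is not contained in the hyperplane at infinity. Otherwise it is negative, because no point lies on all the hyperplanes $x_j=0$. The dimension is therefore $\chi$ on an open set of $\lambda$. As the equations defining $\mathscr Y_\lambda$ are polynomial in $\lambda$, this is also the generic dimension. □

Equation (6) applies Bayes' rule at the finitely many points $w_B$, and then applies $(I+L_\lambda)^{-1}$.

REMARK 3. The last exponent in (2) equals $(c_{k-1}-c_k)G\{k,\dots,m\}$. If the precision is nonincreasing, (ii) therefore applies at every step. For each vector $n$ of counts, (ii) also shows that $\det(I+L_{\lambda+n})$ is a nonzero polynomial in $(\alpha,\beta)$. Hence, for almost every beta-Stacy prior, (6) is nonsingular for all data.

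REMARK 4. The pattern can be enlarged as the data arrive. When $A$ first occurs, the coordinates $Y_B$ with $A$ in $B$ are not needed, because $w_B(A)=0$. Only bases made of singletons and tails require starting values, and these are products of beta moments.

### 3.3. Numerical example.

Take $m=3$ and the uniform prior, and let the first observation be left censored to $A=\{1,2\}$. For the bases of singletons, (6) reads $4\hat p_j-\sum_i\hat p_i=1_A(j)/2$. This gives $\hat p=(3/8,3/8,1/4)$. A second observation, right censored to $\{2,3\}$, gives $(7/25,11/25,7/25)$, in agreement with direct integration. Here $\chi=2$, so after normalization a single number besides the counts carries the update from then on.

## 4. Continuous time process.

We return to Definitions 1 and 2. Given a function $M$ counting observations at risk and a measure $N$ counting exact values, define

$$\kappa^*=\kappa+M,\qquad dH^*=\frac{\kappa\,dH+dN}{\kappa+M}\ \text{ where }M>0,\qquad dH^*=dH\ \text{ where }M=0.\tag{7}$$

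Two successive updates have the same effect as one update with the summed counts.

### 4.1. Posterior distributions.

The next lemma is the result of Hjort (1990) and Walker and Muliere (1997). We prove it by the Poisson method of James (2006), since $\kappa$ may vanish and is only measurable.

LEMMA 3. *Let $F\sim\mathscr S(H,\kappa)$ and let $\Theta$ be drawn from $F$. Given $\Theta\in J$, for a half-line with $G(J)>0$, the posterior is $\mathscr S(H^*,\kappa^*)$ with $M=1_{J^c}$ and $N=0$. Given $\Theta=x$, the same holds for $G$-a.e. $x$ with $M=1_{[0,x]}$ and $N=\delta_x$.*

PROOF. In the first case the prior is weighted by $\prod_{s\notin J}(1-V_s)$. This preserves independence and the Poisson property. Outside $J$, it adds one to the second beta parameter at each atom and multiplies the Poisson intensity by $1-v$. Since

$$(1-v)\,\mathscr B(dv;1,\kappa)=\frac{\kappa}{\kappa+1}\,\mathscr B(dv;1,\kappa+1),$$

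both changes agree with (7). Where $\kappa=0$ the weight removes all jumps outside $J$, again as in (7).

In the second case the joint law of the jumps and $\Theta$ is obtained by summing the weights $V_x\prod_{s<x}(1-V_s)$ over $x$. The product acts on $[0,x)$ as before. If $x$ is an atom of $H$, the factor $V_x$ adds one to the first beta parameter. For the sum over Poisson points, the Mecke formula integrates $x$ against $H_c$ and inserts an independent jump $V_x\sim\mathscr B(1,\kappa(x))$. In both situations

$$V_x\sim\mathscr B\big(\kappa(x)H\{x\}+1,\ \kappa(x)(1-H\{x\})\big),$$

as (7) requires. The posterior $F$ has mass one, so $H^*$ is a hazard measure. □

A *censoring rule* on $\mathscr X$ measurably assigns to each history $h$ a set $J(h)$, which is a half-line or empty. Coordinates are revealed in order until the first history $h$, if any, whose next coordinate lies in $J(h)$. Only that fact is then reported, and observation stops. The rule for each individual may depend on earlier reports and on independent randomization. For example, ending an event history at time $C$ means taking $J(h)=(C,\infty)$ at the time coordinates.

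Among the reports that begin with $h$, let $N_h$ be the counting measure of the exactly observed next coordinates. Let $M_h(t)$ be the number of these reports whose next entry is an exact value at least $t$, or a half-line not containing $t$.

THEOREM 2. *Let $F$ be a nested beta-Stacy process with parameters $(H_h,\kappa_h)$, and let $\Theta_1,\dots,\Theta_n$ be iid from $F$ and observed through censoring rules. Then, almost surely, the posterior is a nested beta-Stacy process. Its parameters at each history $h$ are given by* (7) *with $M_h$ and $N_h$.*

PROOF. Because (7) is additive, it is enough to treat one observation and a fixed rule.

For each atom $t$ of $F_\varnothing$, let $F^t$ be the law under $F$ of $(\Theta^2,\Theta^3,\dots)$ given $\Theta^1=t$. Given $F_\varnothing$, the $F^t$ are independent nested beta-Stacy processes, and $\Theta^1$ is independent of them. Learning that $\Theta^1\in J(\varnothing)$, or that $\Theta^1=x$, therefore changes the law of $F_\varnothing$ as in Lemma 3. It leaves the conditional law of the $F^t$ unchanged.

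In the second case $x$ is almost surely an atom of $F_\varnothing$. Given $\Theta^1=x$, the process $F^x$ is independent of $F_\varnothing$ and the other $F^t$, because its conditional law given them depends on $x$ alone. The rest of the report is a censored observation from $F^x$, so it changes only the law of $F^x$. By induction, the theorem holds for the report cut off after $k$ coordinates.

The marginal of $F$ on the first $l$ coordinates involves only histories of length less than $l$. Its posterior is thus the asserted one for every $k\ge l$. By martingale convergence this remains true given the whole report. These marginals determine $F$. □

COROLLARY 1. *Let $G$ and the nested family $\mathscr A$ be as in Lemma* 1, *and let $F$ have the prior* (1). *Given exact observations and observations censored to members of $\mathscr A$, the posterior is again* (1), *with $F'$ updated by* (7).

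PROOF. We may generate $\Theta$ by drawing $y$ from $F'$ and then $\Theta$ from $G(\cdot\mid\iota=y)$. Then $\iota(\Theta)=y$ almost surely, and $\Theta$ is independent of $F'$ given $y$. By Lemma 1, $\{\Theta\in A\}$ is almost surely the event that $y$ lies in a basic set. That event has positive probability and is a report under a censoring rule, so Theorem 2 applies. □

### 4.2. Bayes estimates.

Under quadratic loss, the Bayes estimate in Theorem 2 is the distribution with conditional survival functions

$$G_h^*(t,\infty)=\prod_{[0,t]}\Big(1-\frac{\kappa_h\,dH_h+dN_h}{\kappa_h+M_h}\Big),$$

where the ratio is read as $dH_h$ if its denominator vanishes. For one coordinate and $\kappa(s)=c(s)G[s,\infty)$, this is the estimate in Theorem 4 of Walker and Muliere (1997).

Crossing sets can be treated in continuous time when the precision is a step function.

COROLLARY 2. *Let $F$ be a beta-Stacy process with mean $G$. Suppose $c=c_i>0$ on $I_i$, where $I_1,\dots,I_r$ are consecutive intervals of positive $G$-measure partitioning $[0,\infty)$. Let each observation be exact or censored to one of finitely many Borel sets. Form the cells of positive $G$-measure generated by these sets and intervals.*

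*Then the posterior law of the cell probabilities is some $\Pi_\lambda$, updated as in Theorem* 1. *Independently, the laws within the cells are independent Dirichlet processes, with parameters the restrictions of $c\,dG+dN$.*

PROOF. Put $T_i=I_i\cup\dots\cup I_r$. The variables $V_t$ in different intervals are independent. Those in $I_i$ have the same law as under the Dirichlet process with parameter $c_iG$. Hence the ratios

$$F(I_i)/F(T_i)\sim\mathscr B\big(c_iG(I_i),\,c_iG(T_i\setminus I_i)\big)$$

and the Dirichlet processes $F(\cdot\mid I_i)$ are all independent. Splitting the latter into cells gives independent Dirichlet processes within the cells. By a change of variables, the cell probabilities have law $\Pi_\lambda$, with exponent $c_iG(C)$ for a cell $C\subset I_i$ and an additional exponent $(c_{i-1}-c_i)G(T_i)$ for $T_i$, $i\ge2$.

A censored observation involves only the cell probabilities. An exact one consists of a cell and a draw from the law within that cell. □

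## 5. A lower bound for all nondegenerate priors.

Fix a pattern $\mathscr A$ as in Section 3. A prior $\Pi$ on $\Delta$ is *nondegenerate* if no nonzero polynomial on $\mathbb A$ vanishes $\Pi$-almost surely.

Write $p^z=\prod_Ap(A)^{z_A}$. Let $R$ be the complex span of the functions $p^k$, $k\in\mathbb Z^{\mathscr A}$, on $\Delta$. For $q\in R$ put

$$\mu_q(z)=\int q(p)\,p^z\,\Pi(dp).$$

For a polynomial $q$ and a vector of counts $n$, the posterior mean of $q$ is $\mu_q(n)/\mu_1(n)$.

Each $\mu_q$ belongs to the field $\mathscr M$ of functions that are meromorphic when all $\operatorname{Re}z_A$ are large enough. Let $K=\mathbb C(z)$. Let $\bar K$ be the field of algebraic functions of $z$, taken inside an algebraic closure of $\mathscr M$.

DEFINITION 4. The *order* of $\Pi$ for $\mathscr A$ is the dimension over $\bar K$ of the span of the $\mu_q$, as $q$ runs over the polynomials.

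The field $K_1=\bar K\cap\mathscr M$ is algebraically closed in $\mathscr M$. Hence $\mathscr M$ and $\bar K$ are linearly disjoint over $K_1$, and the order may be computed over $K_1$.

REMARK 5. Nothing is lost by allowing noninteger counts. Suppose a polynomial identity among the counts and finitely many posterior moments holds at all positive integer points. Clearing powers of $\mu_1$ gives a holomorphic function of polynomial growth on $\{\operatorname{Re}z_A>0\}$ that vanishes at those points. Dividing by a power of $\prod(1+z_A)$ makes it bounded. The Blaschke condition, applied to one variable at a time, then shows that it is zero. A linear relation with algebraic coefficients becomes such an identity on multiplication by its conjugates.

Now suppose a vector $Y(n)$ of length $\rho$ satisfies

$$\hat p(A)\,Y(n+e_A)=T_A(n)\,Y(n),\qquad A\in\mathscr A,$$

and the Bayes estimates $\hat p_j$ at $n$ are linear in $Y(n)$, all coefficients being algebraic in $n$. Every posterior moment is then linear in $Y(n)$, so the order is at most $\rho$.

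We first treat rational coefficients. The role of the bounded regions in the likelihood equations is due to Varchenko (1995).

LEMMA 4. *There is an affine function $\ell$ such that, for every nondegenerate $\Pi$, the functions $\mu_{\ell^i}$, $0\le i<\chi$, are linearly independent over $K$.*

PROOF. For positive $z$, the function $\sum_Az_A\log|x(A)|$ is strictly concave on each region of $\mathbb A$. It tends to $-\infty$ at the boundary of a bounded region. It thus has a unique maximizer in each bounded region, and this maximizer is continuous in $z$. Choose $\ell$ taking distinct values at these $\chi$ points for all $z$ in some open set.

By Lagrange multipliers, a point $x$ off the hyperplanes is critical exactly when, for some $s$ and $y$,

$$z_A=y_A\,x(A)\quad(|A|>1),\qquad z_{\{j\}}=x_j\Big(s-\sum_{A\ni j,\ |A|>1}y_A\Big).\tag{8}$$

Suppose $\sum_{i<\chi}a_i\mu_{\ell^i}=0$ with polynomials $a_i$ not all zero. Let $a_i^0$ be the homogeneous part of $a_i$ of degree $\max_l\deg a_l$.

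Take $x\in\Delta$ in the support of $\Pi$, take $y_A>0$ and $s>\sum y_A$, and define $z$ by (8). Then $z$ is positive and $x$ is the unique maximizer of $p^z$ on the closed simplex. As $t\to\infty$, the probability measures proportional to $p^{tz}\Pi(dp)$ converge weakly to $\delta_x$. Evaluating the relation at $tz$, dividing by $\mu_1(tz)$ and taking leading terms, we obtain

$$\sum_{i<\chi}a_i^0(z)\,\ell(x)^i=0.\tag{9}$$

After substituting (8), the left side is a polynomial in $(x,s,y)$. By nondegeneracy it vanishes identically. So (9) holds at every critical point, including those outside the simplex. For $z$ in the open set chosen above, a polynomial of degree less than $\chi$ thus has $\chi$ distinct roots. All the $a_i^0$ vanish, which is a contradiction. □

This argument fails over $\bar K$, since the maximum likelihood estimate is itself algebraic. The next lemma removes the algebraic coefficients. Let $u=\prod_Cp(C)$, the product being over all nonempty $C\subseteq\{1,\dots,m\}$.

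LEMMA 5. *If $\Pi$ has finite order $\rho$, then for some $r\ge0$ the functions $\mu_q$, $q\in u^rR$, span a space of dimension at most $\rho$ over $K$.*

PROOF. We use three standard facts.

- A finite extension of $K$ is ramified over only finitely many irreducible polynomials.
- If it is unramified over $D$, it is fixed by every inertia subgroup of $\operatorname{Gal}(\bar K/K)$ over $D$.
- An element of $\bar K$ fixed by all these inertia groups, for all $D$, lies in $K$. This follows from purity of the branch locus and simple connectedness of affine space [Grothendieck (1971), Exposés X and XII].

*Step 1: spanning sets.* In this step spans are over $K_1$. The shift $\tau^k:z\mapsto z+k$ acts as an automorphism of $\mathscr M$ and of $K_1$, and $\tau^k\mu_q=\mu_{p^kq}$. Shifts preserve dimension. So a finite-dimensional span that is mapped into itself by every $\tau^{e_A}$ is invariant under all shifts. In particular, $U=\operatorname{span}\{\mu_q:q\in R\}$ has dimension $\rho$.

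The spans over $q\in u^rR$ decrease with $r$ and so stabilize. Replacing $\Pi$ by a multiple of $u^r\Pi$, and decreasing $\rho$ if necessary, we may assume that they all equal $U$.

For any nonempty $C$, any $r\ge0$ and any $k$, we claim that

$$U=\operatorname{span}\{\mu_q:\ q=p(C)^rp^{k+l},\ l\ge0,\ |l|\le\rho\},\tag{10}$$

where $|l|=\sum_Al_A$. Indeed, the spans over $|l|\le i$ increase with $i$, and those for $i$ and $i+1$ agree for some $i\le\rho$. That span is invariant under all shifts. It therefore contains $\mu_q$ for all $q\in p(C)^rR\supseteq u^rR$.

*Step 2: the action of inertia.* Choose a basis of $U$ consisting of functions $\mu_{p^k}$, the first being $\mu_1$, and write it as a column $\mathbf v$. Define invertible matrices over $K_1$ by $\tau^k\mathbf v=P_k\mathbf v$, and put $T_A=P_{e_A}$. Then

$$P_{k+e_A}=(\tau^kT_A)\,P_k.\tag{11}$$

Define a $\mathbb C$-linear map $\phi$ from $R$ to row vectors by $\mu_q=\phi(q)\mathbf v$. Thus $\phi(p^k)$ is the first row of $P_k$.

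Let $K_0$ be the finite extension of $K$ generated by the entries of the $T_A$. Fix an irreducible polynomial $D$ and an element $\sigma$ of an inertia group over $D$. Call $k$ *exceptional* if $K_0$ is ramified over $\tau^{-k}D$. For every other $k$, $\sigma$ fixes all the matrices $\tau^kT_A$. If no $k$ is exceptional, then $\sigma\phi=\phi$.

Otherwise the exceptional $k$ form finitely many cosets of the group $\{k:\tau^kD=D\}$. This group does not have full rank, since $D$ is not constant. Take a nonzero integer vector $\nu$ orthogonal to it. The exceptional $k$ then lie in a slab $a\le\nu\cdot k\le a+b$, with integers $a$ and $b$. The width $b$ can be chosen independently of $D$ and $\sigma$, because only finitely many exceptional sets occur up to translation.

By (11), the matrix $P_k^{-1}\sigma(P_k)$ is the same at $k$ and $k+e_A$ unless $k$ is exceptional. Each of the sets $\{\nu\cdot k>a+b\}$ and $\{\nu\cdot k<a\}$ is connected by unit steps. On them the matrix therefore takes constant values $S_+$ and $S_-$. Let $R_+$ and $R_-$ be the complex spans of the corresponding $p^k$. Then

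$$\sigma\phi(q)=\phi(q)\,S_\pm\quad\text{for }q\in R_\pm.\tag{12}$$

*Step 3: crossing the slab.* Call $\nu\cdot k$ the degree of $p^k$. After changing the sign of $\nu$ if necessary, there is a set $C$ such that $p(C)$ is a combination of monomials of degree at least $1$, and also a combination of monomials of degree at most $0$. There are two cases.

- If $\nu$ is nonzero on some singleton, arrange that $C=\{j:\nu_{\{j\}}>0\}$ is nonempty, and use $\sum_{j\in C}p_j=1-\sum_{j\notin C}p_j$.
- Otherwise arrange that $\nu_C>0$ for some $C\in\mathscr A$, and use $p^{e_C}=\sum_{j\in C}p_j$.

It follows that $p(C)^{b+1}p^k$ lies in $R_+$ if $\nu\cdot k\ge a$, and in $R_-$ otherwise. Hence $u^{b+1}R\subseteq R_++R_-$.

Next choose $k$ in (10) so that $\nu\cdot(k+l)<a$ for all the $l$ there. Then choose $r$ so that $r+\nu\cdot(k+l)>a+b$ for all of them. Every $q$ in (10) now lies in $R_+\cap R_-$, and the rows $\phi(q)$ have rank $\rho$. So (12) forces $S_+=S_-$.

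We have shown that, for each inertia element $\sigma$, there is an invertible matrix $S$ with $\sigma\phi(q)=\phi(q)S$ for all $q\in u^{b+1}R$. Choose $q_1,\dots,q_\rho\in u^{b+1}R$ whose rows $\phi(q_i)$ form an invertible matrix $Q$. For $q\in u^{b+1}R$, the row $\phi(q)Q^{-1}$ is fixed by every inertia element, so its entries lie in $K$. These entries express $\mu_q$ in terms of $\mu_{q_1},\dots,\mu_{q_\rho}$. □

THEOREM 3. *For every pattern $\mathscr A$, every nondegenerate prior on $\Delta$ has order at least $\chi(\mathscr A)$. Every $\Pi_\lambda$ has order exactly $\chi(\mathscr A)$. In particular, if $\mathscr A$ contains the tails, every discrete beta-Stacy prior attains the minimum.*

PROOF. Let $\Pi$ be nondegenerate with finite order $\rho$, and take $r$ from Lemma 5. The prior proportional to $u^r\Pi$ is also nondegenerate. Applying Lemma 4 to it gives $\rho\ge\chi$.

For $\Pi_\lambda$, the matrix $I+L_{\lambda+z}$ is invertible over $K$, by Theorem 1(ii). Iterating (6) expresses each $\mu_q$, for polynomial $q$, as a $K$-linear combination of the coordinates of $\mu_1(z)Y(\lambda+z)$. By Theorem 1(iii), this vector solves a linear system over $K$ of nullity $\chi$. Its coordinates therefore span at most $\chi$ dimensions. □

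COROLLARY 3. *For a pattern $\mathscr A$ the following are equivalent:*

(a) *$\mathscr A$ is nested;*

(b) *for some nondegenerate prior there are nonzero polynomials $Q_j$ such that the Bayes estimates satisfy $Q_j(n,\hat p_j)=0$ for all counts $n$ and all $j$;*

(c) *$\chi(\mathscr A)=1$.*

PROOF. Under (a), the family $\mathscr A$ together with the whole space forms a tree. Under the uniform prior, the conditional probabilities of the children of each node form independent Dirichlet vectors. They remain so given the data, so the estimates are rational in the counts. This gives (b).

Under (b), Remark 5 shows that each $\mu_{p_j}/\mu_1$ is algebraic. The posterior mean of a monomial is a product of shifts of these functions. The order is thus one, and Theorem 3 gives (c).

Finally, suppose that $A$ and $A'$ cross. Consider the $x\in\mathbb A$ with $x(A)>0$, $x(A')>0$, $x_j<0$ on $A\cap A'$ and $x_j>0$ elsewhere. This set is nonempty and disjoint from $\Delta$. On it $x_j<1$ whenever $j\notin A$ or $j\notin A'$, so it is bounded. It contains a second bounded region, and $\chi\ge2$. □

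REMARK 6. Put $s_j=x_1+\dots+x_j$ for $j<m$. For double censoring the hyperplanes are $s_j=0$, $s_j=1$ and $s_j=s_{j+1}$. For interval censoring all the hyperplanes $s_i=s_j$ are added. A region with some $s_j>1$ is unbounded, since all such coordinates can be increased together, and likewise if some $s_j<0$. The bounded regions are therefore the pieces of the unit cube. They number $2^{m-2}$ and $(m-1)!$, respectively, as stated in Section 1.

Some nondegeneracy is needed in Theorem 3, since a point mass has order one for every pattern.
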